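# The Non-Regular CEO Problem over Additive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-regular CEO problem, $L$ agents observe a source through a density with a sharp edge. If the edge is a jump and the agents use separate links of sum rate $R$, the mean squared error cannot decay faster than $1/R^2$. We determine how much is gained when the channel adds the agents' signals.

Take a Gaussian multiple-access channel with unrestricted bandwidth and the energy needed to support sum rate $R\ge1$. For a class of observation channels with an edge of order $\nu\le1$, the least distortion over all block codes is of order $(L\min\{L,R\})^{-1/\nu}$. The class contains uniform noise, truncated Gaussian noise (both $\nu=1$), and a family of Clayton copulas. For a continuous positive source density and additive noise with a positive Lipschitz density on an interval, we find the exact constant when $1\ll R\ll L$. For uniform source and noise on $[0,1]$, the distortion is asymptotic to $\pi^2/(128LR)$.

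For the same additive noise models, removing the channel noise does not help codes that are additive across source symbols: their distortion is at least of order $1/(LR)$ when $1\le R\le L$. We also find the exact constant for a noiseless modular adder used once per source symbol, when the noise range is at least the source range and $\log L\ll R\ll L/\log L$.

**Index Terms:** CEO problem, joint source-channel coding, over-the-air computation, non-regular estimation, van Trees inequality

## I. Introduction

A chief executive officer (CEO) wants to know how likely each of her projects is to succeed, and can absorb only $R$ nats per project from her $L$ subordinates. If she reads individual reports, her attention limits her accuracy however many people she hires. She could instead ask each subordinate to convert his belief into a number of points, and read only the total. Everyone then contributes, and the total is still short. The same option arises in sensor networks, where the wireless medium adds the transmitted signals, and in secure aggregation, where a server learns only a modular sum [1].

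The CEO problem is due to Berger, Zhang, and Viswanathan [2], who found exponential decay of the error in $R$ for discrete sources. Viswanathan and Berger found $1/R$ decay in the quadratic Gaussian case [3]. Vempaty and Varshney [4] introduced the non-regular problem, in which the support of an observation moves with the source, and reported $1/R^2$ decay. Their scheme uses quantization, Slepian-Wolf coding, and the midrange estimator. Seo and Varshney treated other distortion measures [5]. In all of this work the agents have separate links.

Additive channels have been studied mainly for regular models. Körner and Marton [6] and Nazer and Gastpar [7] showed how codes can exploit additive structure. Gastpar proved that uncoded transmission is optimal when the source, the observation noise, and the channel are Gaussian [8]. Mergen and Tong showed that superposing the agents' histograms is asymptotically efficient for regular families [9]. Lee, Barnes, and Özgür compared analog and digital schemes, with lower bounds based on Fisher information [10], [11].

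In a regular model a sum of local statistics is nearly sufficient, so an additive channel computes the right thing. In a non-regular model the information lies in the extreme observations, and an agent does not know whether its own observation is extreme. Fisher information bounds do not apply. Cut-set bounds leave open the possibility that a fixed total energy achieves the centralized error, which is of order $1/L^2$ for a jump.

We show that the answer for a jump is $1/(LR)$ when $1\le R\le L$. This is the geometric mean of the centralized error and the $1/R^2$ law of [4]. On the wideband Gaussian channel it holds for all block codes, and we determine the constant. On other additive channels we prove the lower bound for codes that are additive across source symbols, and we determine the constant for a single use of a modular adder.

Several tools come from earlier work. Our Gaussian schemes refine the histogram signalling of [9]. Approximating an extremum by a sum of steep functions is familiar in over-the-air computation [12]. The reduction to one source symbol follows [3], [4], and changing one agent at a time is a standard step in privacy lower bounds [13].

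The exact converses use a van Trees inequality [14] in which relative entropy at the moving edge replaces Fisher information. We control this relative entropy by a hazard-rate identity, analogous to the one for Fisher information in [15]. For the adder, the argument is related in spirit to entropy bounds for random walks [16].

Section II gives the model and the results. Section III constructs the codes, Section IV proves the converses, and Section V discusses what remains open.

## II. Problem Description and Main Results

The source symbols $X(1),\dots,X(n)$ are i.i.d. with density $f$ on $[0,1]$. Given the source, the observations $Y_i(t)$, $1\le i\le L$, are independent with densities $W(\cdot|X(t))$. We write $(X,Y)$ for a generic pair and $f_Y$ for the density of $Y$.

Agent $i$ applies a deterministic Borel map $\phi_i$ to its block $Y_i^n$. The map takes values in a group $\mathcal G$, which is either $\mathbb R^m$ or a finite abelian group. The CEO receives

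$$Z=\sum_{i=1}^L\phi_i(Y_i^n)+\Xi, \tag{1}$$

where the channel noise $\Xi$ is independent of the source and the observations. She forms $\hat X^n$ from $Z$, with distortion $\frac1n\sum_tE(\hat X(t)-X(t))^2$. Logarithms are natural. Two cases of (1) are of particular interest.

*Gaussian channel.* Here $\mathcal G=\mathbb R^m$, $\Xi$ is standard normal, and

$$\sum_{i=1}^L E\|\phi_i(Y_i^n)\|^2\le 2nR. \tag{2}$$

Let $D_{\rm G}(L,R)$ be the infimum of the distortion over all $n$, $m$, and codes. The capacity per unit energy of this channel is $1/2$ nat [17], so (2) is the energy needed to build separate links of sum rate $R$.

*Modular adder.* Here $n=1$, $\Xi=0$, and $|\mathcal G|\le e^R$. Let $D_{\rm A}(L,R)$ be the infimum of the distortion over all such groups and codes. Separate reports are the special case in which each agent uses its own factor of a product group.

We call a code *layered* if $\phi_i(y^n)=\sum_t\phi_{i,t}(y(t))$ for every $i$. Every code with $n=1$ is layered. So is any scalar quantizer followed by a block code that is a homomorphism into $\mathcal G$, such as a linear Slepian-Wolf or Körner-Marton code.

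The first property below describes a sharp edge of order $\nu$. The second describes the models for which we find exact constants.

**Property 1.** There are $\nu\in(0,1]$ and $c_0,C_0>0$ such that the following hold.

(a) There is a continuous, strictly monotone $a:[0,1]\to[0,1]$ with Lipschitz inverse such that, given $X=x$, we have $Y\ge a(x)$ and $\Pr\{Y\le a(x)+\delta\}\ge c_0\delta^\nu$ for $0<\delta\le1$.

(b) We have $f\ge c_0$ on $[\frac14,\frac34]$, and for all $y$ and $0<h\le\frac14$,

$$\int_{1/4}^{1/2}|W(y|x+h)-W(y|x)|\,dx\le C_0h^\nu f_Y(y).$$

(c) For every square-integrable $u$, $E\operatorname{Var}(u(Y)|X)\ge c_0\operatorname{Var}u(Y)$. That is, the maximal correlation of $X$ and $Y$ is less than one.

**Property 2.** The density $f$ is continuous and positive on $[0,1]$, and $W(y|x)=g(y-x)$, where $g$ is positive and Lipschitz on $[0,w]$ and zero elsewhere. We write $g_0=g(0)$ and $g_1=g(w)$.

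Constants $c,C>0$, and those implied by $\asymp$, may depend on the model and on auxiliary parameters that are held fixed. They never depend on $L$, $R$, $n$, or the code.

**Theorem 1.** *Under Property 1, for all $L\ge1$ and $R\ge1$,*

$$D_{\rm G}(L,R)\asymp\big(L\min\{L,R\}\big)^{-1/\nu}.$$

For a function $A\ge0$ on $[0,1+w]$, put $\mathsf TA(x)=g_0A(x)+g_1A(x+w)$.

**Theorem 2.** *Under Property 2, as $R\to\infty$ and $L/R\to\infty$,*

$$LR\,D_{\rm G}(L,R)\to\beta\triangleq\frac12\inf_A\;E\big[A(Y)^2\big]\,E\big[\mathsf TA(X)^{-2}\big], \tag{3}$$

*where the infimum is over measurable $A\ge0$ with $0<E[A(Y)^2]<\infty$. Codes with $n=1$ achieve the limit. If $w\ge1$, then*

$$\beta=\frac12\left(\int_0^1\sqrt{\frac{f(x)}{g_0^2/f_Y(x)+g_1^2/f_Y(x+w)}}\;dx\right)^2. \tag{4}$$

**Theorem 3.** *Assume Property 2.*

*(a) Let $1\le R\le L$. On any channel of the form (1), every layered code with $I(Y_1^n,\dots,Y_L^n;Z|X^n)\le nR$ has distortion at least $c/(LR)$. The constant does not depend on the channel.*

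*(b) If $w\ge1$, $R/\log L\to\infty$, and $L/(R\log L)\to\infty$, then*

$$LR\,D_{\rm A}(L,R)\to\frac{1}{2(g_0+g_1)}\left(\int_0^1\sqrt{f(x)}\,dx\right)^2. \tag{5}$$

The information condition in (a) holds whenever $|\mathcal G|\le e^{nR}$. For source and noise both uniform on $[0,1]$, the two exact results read

$$D_{\rm G}\sim\frac{\pi^2}{128\,LR},\qquad D_{\rm A}\sim\frac1{4\,LR}.$$

With separate links, the distortion under Property 1 is at least $cR^{-2/\nu}$ for every $L$. For $\nu=1$ this is the order stated in [4]; Proposition 3 in the Appendix gives a self-contained proof. For $R\le L$, superposition therefore gains a factor of order at least $(L/R)^{1/\nu}$. It reaches the centralized order $L^{-2/\nu}$ only when $R$ is at least of order $L$.

The theorems also have consequences at fixed bandwidth.

**Corollary 1.** *Assume Property 2. Consider the Gaussian channel with $m\le\kappa n$ for a fixed $\kappa\ge1$, and let $L\to\infty$.*

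*(i) If the total energy per source symbol is fixed, the least distortion over all codes is of order $1/L$.*

*(ii) If each agent's energy per source symbol is fixed, the least distortion over layered codes is of order $1/(L\log L)$.*

In case (i) the order is the same as for Gaussian observations [8], so the advantage of non-regularity disappears.

### A. Examples of Observation Channels Satisfying Property 1

**Proposition 1.** *Property 2 implies Property 1 with $\nu=1$.*

*Proof.* Part (a) holds with $a(x)=x$. The integral in (b) is at most $h$ times the total variation of $g$. It vanishes unless $y\in[\frac14,w+\frac34]$, and there $f_Y$ is bounded below.

For (c), note that $\iint fW^2/f_Y\le(1+w)\sup g$. The conditional expectation operator is therefore compact, and the maximal correlation is attained. If it were one, some nonconstant functions would satisfy $u(Y)=u_1(X)$ almost surely. This is impossible because the joint density is positive on the connected open set $\{0<x<1,\ 0<y-x<w\}$. ∎

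**Example 1.** Consider the Clayton copula of [4, Example 1], with uniform source and parameter $\frac12<\alpha<1$. Replace the observation by its $\alpha$th power. With $\nu=1/\alpha-1$ and $a(x)=1-x^\alpha$, the observation density becomes

$$W(y|x)=\nu\,(y-a(x))^{\nu-1}(1-a(x))^{-\nu},\qquad a(x)<y<1,$$

and $f_Y(y)=(1+\nu)y^\nu$. Part (a) is immediate.

For (b), fix $y$ and restrict $x$ to $[\frac14,\frac34]$. The function $W(y|\cdot)$ vanishes up to some point $x_y$, and then decreases and is at most $C(x-x_y)^{\nu-1}$. Its $L^1$ distance from its shift by $h$ is thus at most $Ch^\nu$. It vanishes identically unless $y\ge a(\frac34)$, where $f_Y$ is bounded below.

For (c), let $Y'$ be a second observation of $X$. We have $\Pr\{a(X)\le\frac12\,|\,Y\}\ge1-2^{-\nu}$, and $W\ge\nu$ on its support. So the density of $Y'$ given $Y$ is at least $\nu(1-2^{-\nu})$ on $(\frac12,1)$, and

$$E\operatorname{Var}(u(Y)|X)=\tfrac12E(u(Y)-u(Y'))^2\ge\tfrac14\nu(1-2^{-\nu})\operatorname{Var}u(Y).$$

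Theorem 1 gives $D_{\rm G}\asymp(LR)^{-\alpha/(1-\alpha)}$ for $1\le R\le L$.

## III. Direct Coding Theorems

All codes in this section have $n=1$. We call a coordinate of $\mathbb R^m$ a slot.

### A. Locating the edge

We prove the upper bound in Theorem 1, and may assume $R\le L$. Let $J=\lfloor\nu^{-1}\log_2\sqrt{LR}\rfloor$. For each level $j=1,\dots,J$, reserve a slot for each bin $[k2^{-j},(k+1)2^{-j})$, $0\le k\le2^j+1$. At level $j$, an agent sends amplitude $\sqrt{e_j}$ in the slot whose bin contains its observation, if there is one. Here

$$e_j=(1-2^{-\nu})\frac RL\,2^{-\nu(J-j)},$$

so (2) holds.

Put $\lambda_j=c_0L2^{-\nu j}$. The CEO calls a slot occupied if its output is at least $\sqrt{e_j}\lambda_j/8$. She starts from $\hat k_0=1$. At level $j$ she takes $\hat k_j$ to be the smallest occupied index within distance 2 of $2\hat k_{j-1}$, or $2\hat k_{j-1}$ if there is none. Finally she projects $2^{-J}\hat k_J$ onto the range of $a$ and applies $a^{-1}$. Call the result $\tilde X$.

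Fix $X=x$ and let $k_j=\lfloor2^ja(x)\rfloor$. Say that level $j$ succeeds if $\hat k_j\in\{k_j,k_j+1\}$. Level 0 succeeds. If level $j-1$ succeeds, the indices searched at level $j$ include $k_j$ and $k_j+1$, and none is below $k_j-3$.

By Property 1(a), the bins below $k_j$ are empty, and one of the bins $k_j,k_j+1$ has expected count at least $\lambda_j/2$. Its count is at least $\lambda_j/4$ except with probability $e^{-\lambda_j/16}$. The probability that the first failure occurs at level $j$ is therefore at most

$$e^{-\lambda_j/16}+4e^{-e_j\lambda_j^2/128}\le5\exp\big(-c\,2^{\nu(J-j)}\big),$$

where we used $2^{\nu J}\le\sqrt{LR}\le L$.

Level $l$ moves the running estimate $2^{-l}\hat k_l$ by at most $2^{1-l}$. A first failure at level $j$ thus leaves an error of at most $6\cdot2^{-j}$ in $a(x)$. If no level fails, the error is at most $2^{-J}$. Summing over $j$ gives

$$E(\tilde X-X)^4\le C2^{-4J}\le C(LR)^{-2/\nu}, \tag{6}$$

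which implies the upper bound in Theorem 1.

### B. Combining the two edges coherently

We prove the upper bound in (3). It suffices to consider continuous positive $A$ with $E[A(Y)^2]=1$. Indeed, we can add a small constant $\epsilon$ to $A$ and then approximate it, in $L^2(f_Y)$ and almost everywhere, by continuous functions that are at least $\epsilon$. Bounded convergence applies to the second factor in (3), and the product is invariant under scaling.

Fix a small $\eta>0$. Let $\lfloor\eta L\rfloor$ agents run the scheme of Section III-A with budget $\eta R$. This gives $\tilde X$ with $E(\tilde X-X)^4\le C(LR)^{-2}$.

The other $L'$ agents use $K$ new slots, where $\delta=w/K\asymp L^{-1/4}R^{-3/4}$. Note that $(LR)^{-1/2}\ll\delta\ll1/R$. In slot $k$, an agent sends $\sqrt e\,\varphi_k(Y_i)$, where $e=2(1-\eta)R/L'$ and

$$\varphi_k(y)=(-1)^{\lfloor y/w\rfloor}A(y)\,\mathbb 1\{\lfloor y/\delta\rfloor\equiv k \bmod K\}.$$

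The total energy satisfies (2). The two edges of the support fall in the same slot with opposite signs.

The function $\mu_k(x)=E[\varphi_k(Y)|X=x]$ is Lipschitz, uniformly in $k$ and $K$, with

$$\mu_k'(x)=g_1\varphi_k(x+w)-g_0\varphi_k(x)+O(\delta).$$

Let $k$ be the slot assigned to the bin of length $\delta$ that contains $\tilde X$, and let $s=(-1)^{\lfloor\tilde X/w\rfloor}$. On that bin, $\mu_k'=-s\,\mathsf TA+O(\delta)$. The CEO outputs

$$\hat X=\tilde X-\frac{s}{\mathsf TA(\tilde X)}\left(\frac{Z_k}{L'\sqrt e}-\mu_k(\tilde X)\right).$$

Condition on $(X,\tilde X)$. The bias is $o(1)|\tilde X-X|$ if $X$ and $\tilde X$ lie in the same bin, and is at most $C|\tilde X-X|$ otherwise. The second case has probability tending to zero, because $f$ is bounded and $|\tilde X-X|/\delta\to0$ in probability. By the fourth-moment bound, the mean squared bias is $o(1/(LR))$.

Since $E[\varphi_k(Y)^2|X]\le C\delta$, the conditional variance is at most

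$$\frac{1}{\mathsf TA(\tilde X)^2}\left(\frac1{L'^2e}+\frac{C\delta}{L'}\right)=\frac{1+o(1)}{2(1-\eta)^2LR\;\mathsf TA(\tilde X)^2}.$$

Taking expectations and then letting $\eta\to0$ gives $\limsup LR\,D_{\rm G}\le\beta$.

To obtain (4), let $w\ge1$ and put $\varrho(x)=f_Y(x)A(x)^2+f_Y(x+w)A(x+w)^2$. Then $E[A(Y)^2]\ge\int_0^1\varrho$, with equality if $A$ vanishes on $(1,w)$. For a given $\varrho(x)$, the largest possible value of $\mathsf TA(x)^2$ is

$$\varrho(x)\left(\frac{g_0^2}{f_Y(x)}+\frac{g_1^2}{f_Y(x+w)}\right).$$

Optimizing over $\varrho$ by the Cauchy-Schwarz inequality gives (4).

### C. Exponential scores on the modular adder

We prove the upper bound in (5). Fix a small $\eta>0$ and put

$$B(x)=(1-\eta)R\,\frac{\int_0^x\sqrt f}{\int_0^1\sqrt f},$$

so that $B'\asymp R$. Define two integer totals,

$$S_-=\sum_{i:\,Y_i\le1}\big\lfloor Le^{B(1)-B(Y_i)}\big\rfloor,\qquad S_+=\sum_{i:\,Y_i>w}\big\lfloor Le^{B(Y_i-w)}\big\rfloor.$$

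*Encoding and decoding.* Either total can need almost $R$ nats, but they cannot both be large. Since $X\le Y_i\le X+w$,

$$(S_-+1)(S_++1)\le T\triangleq4L^4e^{(1-\eta)R}.$$

At most $T(1+\log T)$ pairs of nonnegative integers satisfy this inequality. Choose a prime $p\in[e^R/2,e^R]$; for large $L$ it exceeds $T$. For any $\gamma\in\mathbb Z_p$, the agents can make the adder output $S_-+\gamma S_+ \bmod p$.

If $\gamma$ is uniform, two distinct admissible pairs give the same output with probability at most $1/p$. So for some fixed $\gamma$, the CEO recovers $(S_-,S_+)$ except with probability at most $T(1+\log T)/p=o(L^{-2})$.

*Estimation.* Let $\Sigma_-=e^{-B(1)}S_-/L^2$ and $\Sigma_+=S_+/L^2$. Apart from rounding, their means given $X=x$ are

$$M_-(x)=\int_x^1e^{-B(y)}g(y-x)\,dy,\qquad M_+(x)=\int_0^xe^{B(y)}g(y+w-x)\,dy.$$

These functions are strictly monotone for large $R$, since

$$M_-'(x)=-e^{-B(x)}\big(g_0+O(1/R)\big),\qquad M_+'(x)=e^{B(x)}\big(g_1+O(1/R)\big). \tag{7}$$

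Let $\hat X_\pm$ minimize $|M_\pm(\cdot)-\Sigma_\pm|$ over $[0,1]$. The CEO outputs

$$\hat X=\frac{g_0\hat X_-+g_1\hat X_+}{g_0+g_1}.$$

Fix $X=x$ and put $\zeta_\pm=e^{\mp B(x)}(\Sigma_\pm-M_\pm(x))$. Up to a rounding error of at most $1/L$, $\zeta_-$ and $\zeta_+$ are the centered averages of

$$e^{B(x)-B(Y_i)}\mathbb 1\{Y_i\le1\}\qquad\text{and}\qquad e^{B(Y_i-w)-B(x)}\mathbb 1\{Y_i>w\}.$$

These two variables lie in $[0,1]$ and have product zero. Uniformly in $x$, their second moments are at most $(g_0+o(1))/(2B'(x))$ and $(g_1+o(1))/(2B'(x))$. Hence

$$E\zeta_\pm^2\le\frac C{LR},\qquad E(\zeta_+-\zeta_-)^2\le\frac{g_0+g_1+o(1)}{2LB'(x)}.$$

By Bernstein's inequality, $|\zeta_\pm|\le\eta/R$ except with probability at most $4e^{-c\eta^2L/R}=o(L^{-2})$. On this event (7) gives $|\hat X_\pm-x|\le C|\zeta_\pm|$. If also $x\in[1/R,1-1/R]$, it gives

$$\hat X_--x=-(1+O(\eta))\frac{\zeta_-}{g_0},\qquad \hat X_+-x=(1+O(\eta))\frac{\zeta_+}{g_1},$$

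with implied constants that depend only on the model. The remaining values of $x$ have probability $O(1/R)$. For large $L$, therefore,

$$E(\hat X-X)^2\le\frac{1+O(\eta)}{2(g_0+g_1)L}\int_0^1\frac{f(x)}{B'(x)}\,dx.$$

The integral equals $(\int\sqrt f)^2/((1-\eta)R)$. Letting $\eta\to0$ completes the proof.

### D. One slot per source symbol

For Corollary 1(i), each agent sends $cY_i/\sqrt L$. The unbiased linear estimate has error $O(1/L)$.

For (ii), let $P$ be the energy per agent, and let agent $i$ send $\sqrt P\,L^{-Y_i/4}$. Then $Z=\sqrt P\,L^{-X/4}V$, where

$$V=\sum_iL^{-(Y_i-X)/4}+L^{X/4}\,\Xi/\sqrt P.$$

Given $X$, the mean of $V$ is a known number $\bar V\asymp L/\log L$, and its variance is $O(L/\log L)$. Also $|V/\bar V-1|\le\frac12$ except with probability $O(e^{-cL/\log L})$. The CEO clips $-4\log(Z/(\sqrt P\,\bar V))/\log L$ to $[0,1]$, and outputs 1 if $Z\le0$. Her error is at most

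$$\frac{C\,E(V/\bar V-1)^2}{\log^2L}+O(e^{-cL/\log L})=O\left(\frac1{L\log L}\right).$$

## IV. Converse Coding Theorems

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. For densities $p$ and $q$ we use $\mathrm{TV}^2\le\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}$.

### A. Reduction to one source symbol

Choose $t$ uniformly from $\{1,\dots,n\}$. We call $t$, together with all source symbols other than $X(t)$, the *context*. Fix a context, and write $X$, $Y_i$, $\hat X$ for the variables at time $t$. Then $\hat X$ is generated from $(Y_1,\dots,Y_L)$ by a kernel that does not depend on $X$.

Let $E_x$ denote expectation given $X=x$, and put

$$\sigma^2(x)=E_x(\hat X-x)^2,\qquad D=\int f\sigma^2.$$

The distortion of the code is the average of $D$ over contexts. We also attach a cost $r$ to each context.

*Gaussian channel, arbitrary codes.* Let $U_i=\phi_i(Y_i^n)+\Xi$ be the output that would be received if agent $i$ transmitted alone. The observations are independent given $X^n$, so

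$$\sum_tI(Y_i(t);U_i|X^n)\le I(Y_i^n;U_i|X^n)\le\tfrac12E\|\phi_i(Y_i^n)\|^2.$$

By (2), the cost $r=\sum_iI(Y_i;U_i|X)$ averages to at most $R$. Let $Q_i^y$, with density $q_i^y$, be the law of $U_i$ in the context when $Y_i=y$. It does not depend on $X$.

*Any additive channel, layered codes.* In a context, the contributions of the other times are independent of $(X,Y_1,\dots,Y_L)$, and we absorb them into $\Xi$. The model is then (1) with $n=1$. By conditional independence across time, the cost $r=I(Y_1,\dots,Y_L;Z|X)$ averages to at most $R$.

In both cases, contexts with $r\le2R$ have probability at least one half.

### B. The order of the distortion

We prove the lower bound in Theorem 1. Fix a context with $r\le2R$, and put

$$\mathsf v_i=E\big\|\sqrt{q_i^Y}-E\sqrt{q_i^Y}\big\|_2^2.$$

Bounding relative entropy below by squared Hellinger distance, and applying Property 1(c) at each output value $u$, gives

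$$I(Y_i;U_i|X)\ge\int E\operatorname{Var}\Big(\sqrt{q_i^Y(u)}\,\Big|\,X\Big)\,du\ge c_0\mathsf v_i. \tag{8}$$

Let $\bar Q_i=EQ_i^Y$. Comparison with an independent copy of $Y$ shows that $E\,\mathrm{TV}(Q_i^Y,\bar Q_i)\le\min\{1,\sqrt{2\mathsf v_i}\}$.

Let $P_x$ be the law of $Z$ given $X=x$. Change the source value from $x$ to $x+h$ for one agent at a time. At each step, the other agents add an independent vector to $U_i$, which cannot increase total variation. Since $W(\cdot|x+h)-W(\cdot|x)$ integrates to zero,

$$\mathrm{TV}(P_x,P_{x+h})\le\sum_i\int|W(y|x+h)-W(y|x)|\;\mathrm{TV}(Q_i^y,\bar Q_i)\,dy.$$

Property 1(b), (8), and the Cauchy-Schwarz inequality now give

$$\int_{1/4}^{1/2}\mathrm{TV}(P_x,P_{x+h})\,dx\le Ch^\nu\min\{L,\sqrt{LR}\}.$$

This is at most $\frac18$ for $h=c(L\min\{L,R\})^{-1/(2\nu)}$. Every estimator satisfies

$$\sigma^2(x)+\sigma^2(x+h)\ge\tfrac12h^2\big(1-\mathrm{TV}(P_x,P_{x+h})\big). \tag{9}$$

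Integrating over $[\frac14,\frac12]$ gives $D\ge c_0h^2/32$. Averaging over contexts proves Theorem 1, and with it the lower bound in Corollary 1(i).

### C. A van Trees inequality for moving edges

From now on we assume Property 2. Fix $\tau>0$, let $\psi(u)=\max\{-\tau,\min\{u,\tau\}\}$, and put $\Psi=\psi(\hat X-x)$. Let $G_i(x,y)$ be the mean of $\Psi$ when $Y_i$ is set to $y$ and the other observations are drawn from $W(\cdot|x)$.

Let $v\ge0$ be Lipschitz with compact support in $(0,1)$. For $x$ in its support, let $\pi_x^-$ and $\pi_x^+$ be probability densities on $[x,x+w]$, bounded by a constant $C_1$. The effects of moving agent $i$ to the two edges are

$$\Delta_i^-=G_i(x,x)-\int G_i(x,y)\pi_x^-(y)\,dy,\qquad \Delta_i^+=G_i(x,x+w)-\int G_i(x,y)\pi_x^+(y)\,dy.$$

**Lemma 1.** *Suppose that for each sign, each $i$, and almost every $x$ in the support of $v$,*

$$|\Delta_i^\pm|\le\sqrt{2d_i^\pm(x)\,E_x[\Theta_\pm^2\,\omega_i^\pm]}+\tau d_i^\pm(x). \tag{10}$$

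*Here $|\Theta_\pm|\le2\tau$, and for each sign the weights $\omega_1^\pm,\dots,\omega_L^\pm$ are independent, have mean one, and lie in $[0,C_1]$. Put $d^\pm=\sum_id_i^\pm$ and $\sigma_\pm^2=E_x\Theta_\pm^2$. Then*

$$\int v\le\sqrt{2L}\int v\Big(g_0\sigma_-\sqrt{d^-}+g_1\sigma_+\sqrt{d^+}\Big)+\int v\Big(\frac{\sigma^2}{\tau^2}+C\sqrt L\,\sigma+C\tau(d^-+d^+)\Big)+C\tau, \tag{11}$$

*where $C$ depends only on $g$, $v$, and $C_1$.*

*Proof.* Fix $\hat x$ and $y_1,\dots,y_L$, and consider the function

$$x\mapsto v(x)\,\psi(\hat x-x)\prod_ig(y_i-x).$$

It has compact support and is piecewise Lipschitz. Its jumps lie at the points $y_i-w$ and $y_i$, which are distinct for almost all $(y_1,\dots,y_L)$. The integral of its derivative plus the sum of its jumps is zero. Integrating this identity against the kernel that generates $\hat x$, and then over $y_1,\dots,y_L$, gives

$$\int v\,{\Pr}_x\{|\hat X-x|<\tau\}=\int v'E_x\Psi+\int v\sum_i\Big(g_1\Delta_i^+-g_0\Delta_i^-+E_x[\Psi s_x(Y_i)]\Big),$$

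where

$$s_x(y)=\frac{g_1\pi_x^+(y)-g_0\pi_x^-(y)-g'(y-x)}{g(y-x)},\qquad x<y<x+w.$$

The left side is at least $\int v(1-\sigma^2/\tau^2)$, and the first term on the right is at most $C\tau$. The variables $s_x(Y_i)$ are bounded, independent, and centered. Hence $|\sum_iE_x[\Psi s_x(Y_i)]|\le C\sqrt L\,\sigma$.

The sum of the weights has mean $L$ and variance at most $C_1^2L$, so

$$\sum_iE_x[\Theta_\pm^2\omega_i^\pm]\le L\sigma_\pm^2+2C_1\tau\sigma_\pm\sqrt L\le(\sqrt L\,\sigma_\pm+C_1\tau)^2.$$

By (10) and the Cauchy-Schwarz inequality, $\sum_i|\Delta_i^\pm|\le\sigma_\pm\sqrt{2Ld^\pm}+C\tau(1+d^\pm)$. Combining these bounds gives (11). ∎

In our applications, $d_i^-$ compares an observation at the edge with an observation above the edge. The next identity shows that such one-sided divergences average exactly to a mutual information.

**Lemma 2.** *Let $T$ be a real function of a random variable $V$. Suppose that $T$ has a density and that $I(V;Z)<\infty$. Let $P^{>s}$ be the law of $Z$ given $T>s$. Then*

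$$E\,\mathrm{KL}(P_{Z|V}\,\|\,P^{>T})=I(V;Z).$$

*Proof.* Let $\bar F(s)=\Pr\{T>s\}$ and $\bar F(s|z)=\Pr\{T>s\,|\,Z=z\}$. The density of $P^{>s}$ with respect to $P_Z$ is $\bar F(s|z)/\bar F(s)$. Since $I(T;Z)<\infty$, the conditional law of $T$ given $Z$ almost surely has a density. So $\bar F(T|Z)$ and $\bar F(T)$ are both uniform on $(0,1)$. The left side of the identity equals $I(V;Z)-E\log\bar F(T|Z)+E\log\bar F(T)$, and the last two terms cancel. ∎

### D. The constant for the Gaussian channel

We prove the lower bound in (3). Fix a small $\eta>0$. Partition the line into cells of length $\epsilon\le\eta^2$, where $w/\epsilon$ is an integer. Call a cell an *observation cell* if it lies in $[\eta^2,1+w-\eta^2]$, and a *source cell* if it lies in $[\eta^2,1-\eta^2]$. If $\mathcal I$ is a source cell, then $\mathcal I$ and $\mathcal I+w$ are observation cells.

Put $p_{\mathcal I}=\epsilon\int f(x)\inf_{y\in\mathcal I}W(y|x)\,dx$. Then $p_{\mathcal I}=\Pr\{Y\in\mathcal I\}-O(\epsilon^2)$, and $f_Y$ is bounded below on the observation cells. We can therefore fix $\epsilon$ so small that

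$$p_{\mathcal I}\ge(1-\eta)\Pr\{Y\in\mathcal I\}\quad\text{and}\quad\epsilon\inf_{\mathcal I}f\ge(1-\eta)\Pr\{X\in\mathcal I\}$$

hold on observation cells and source cells, respectively.

*An amplitude function from the code.* Fix a context. Let $\mathsf i_i(\mathcal I)$ be the mutual information across the channel $y\mapsto Q_i^y$ when the input is uniform on $\mathcal I$. For every law $P$ we have $\int_{\mathcal I}\mathrm{KL}(Q_i^y\|P)\,dy\ge\epsilon\,\mathsf i_i(\mathcal I)$. It follows that

$$r\ge\sum_{\mathcal I}p_{\mathcal I}\sum_i\mathsf i_i(\mathcal I).$$

Define $A^2=\eta+R^{-1}\sum_i\mathsf i_i(\mathcal I)$ on each observation cell $\mathcal I$, and $A^2=\eta$ elsewhere. Then

$$E[A(Y)^2]\le\frac{\eta+r/R}{1-\eta},\qquad \mathsf TA\ge(g_0+g_1)\sqrt\eta. \tag{12}$$

Suppose for now that $r\le R/\eta$. Then $A$ is bounded by a constant that depends only on the model, $\eta$, and $\epsilon$.

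*The error on one cell.* Let $\mathcal I=(x_1,x_2)$ be a source cell. Take $0\le v\le1$ with compact support in $\mathcal I$ and $\int v\ge(1-\eta)\epsilon$. Let $\pi_x^-$ be uniform on $(x,x_2)$, and let $\pi_x^+$ be uniform on $(x_1+w,x+w)$. Set

$$d_i^-(x)=\mathrm{KL}\Big(Q_i^x\,\Big\|\int Q_i^y\pi_x^-(y)\,dy\Big),\qquad d_i^+(x)=\mathrm{KL}\Big(Q_i^{x+w}\,\Big\|\int Q_i^y\pi_x^+(y)\,dy\Big).$$

Adding the other agents' signals cannot increase these divergences. So Proposition 2 in the Appendix gives (10) with $\Theta_\pm=\Psi$ and $\omega_i^\pm=\pi_x^\pm(Y_i)/g(Y_i-x)$. In particular, $\sigma_\pm\le\sigma$.

By Lemma 2, the average of $d_i^-$ over $\mathcal I$ is $\mathsf i_i(\mathcal I)$. By the same lemma with the order reversed, the average of $d_i^+$ is $\mathsf i_i(\mathcal I+w)$.

Let $s^2$ be the average of $LR\,\sigma^2$ over $\mathcal I$, and take $\tau=L^{-1/4}R^{-3/4}$. Dividing (11) by $\epsilon$ and using the Cauchy-Schwarz inequality, we get

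$$1-\eta\le\sqrt2\,s\,\mathsf TA+s^2(R/L)^{1/2}+CsR^{-1/2}+C(R/L)^{1/4},$$

where $\mathsf TA$ is constant on $\mathcal I$. Once $R$ and $L/R$ are large enough, uniformly over the contexts considered, this implies

$$s\ge\frac{1-2\eta}{\sqrt2\,\mathsf TA}.$$

Otherwise $s$ would be bounded by (12), and the last three terms would sum to less than $\eta$.

*Summing over cells and contexts.* The source cells miss a set of probability $O(\eta^2)$, on which $\mathsf TA^{-2}=O(1/\eta)$. Summing over the source cells, and using (12) and the definition of $\beta$, gives

$$LR\,D\ge\frac{(1-2\eta)^3}{2}E\big[\mathsf TA(X)^{-2}\big]-C'\eta\ge\frac{(1-2\eta)^4\beta}{\eta+r/R}-C'\eta.$$

Here $C'$ depends only on the model. If we take $C'\ge\beta$, the last expression is negative when $r>R/\eta$. It is therefore a lower bound on $LR\,D$ in every context.

This bound is convex and decreasing in $r$, and $r$ averages to at most $R$. Jensen's inequality, followed by $\eta\to0$, gives $\liminf LR\,D_{\rm G}\ge\beta$. This completes the proof of Theorem 2.

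### E. General additive channels

We now prove the lower bounds in Theorem 3. The channel may be noiseless, so the effect of one agent must be masked by the other agents. Fix a context with $r<\infty$.

*Classes of agents.* Let $b=\min\{1,w\}$, and let $\lambda$ be a Lipschitz constant of $\log g$ on $[0,w]$. Fix $\eta\in(0,1)$. For $0\le x\le b$, put

$$\rho_-(x)=\eta g_0e^{-\lambda x},\qquad \rho_+(x)=\eta g_1e^{-\lambda(b-x)},$$

$$K_-(x)=\Big\lfloor\frac{g_0}{\rho_-(x)}\Big\rfloor,\qquad K_+(x)=\Big\lfloor\frac{g_1}{\rho_+(x)}\Big\rfloor.$$

Then $K_-(x)\rho_-(y)\le g(y-x)$ for $y\in[x,b]$, and $K_+(x)\rho_+(y-w)\le g(y-x)$ for $y\in[w,x+w]$. These two intervals have disjoint interiors.

Given $X=x$, we can therefore label the agents independently at random as follows.

- An agent with $Y_i\le b$ joins each of $K_-(x)$ disjoint *lower classes* with probability $\rho_-(Y_i)/g(Y_i-x)$.
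- An agent with $Y_i>w$ joins each of $K_+(x)$ disjoint *upper classes* with probability $\rho_+(Y_i-w)/g(Y_i-x)$.
- With the remaining probability, an agent joins no class.

Given the vector $\ell$ of labels, the observations are independent. Those in a lower class have the density $\pi_x^-$ proportional to $\rho_-$ on $[x,b]$. Those in an upper class have the corresponding density $\pi_x^+$ on $[w,x+w]$.

For a set $\mathcal S$ of agents, let $Z_{\mathcal S}=\sum_{j\in\mathcal S}\phi_j(Y_j)+\Xi$. Let $P_{\mathcal S,x}$ be its law when these observations are i.i.d. with density $\pi_x^-$. Let $P^i_{\mathcal S,x}$ be its law when $Y_i$ is instead set to $x$. From now on $\mathcal S$ is the first lower class, and we define

$$d_i^-(x)=E_x\big[\mathrm{KL}(P^i_{\mathcal S,x}\|P_{\mathcal S,x})\,\big|\,i\in\mathcal S\big].$$

Define $d_i^+$ in the same way from the first upper class, with $Y_i$ set to $x+w$. Put $d^\pm=\sum_id_i^\pm$.

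**Lemma 3.** *For $0\le x_0\le b$, both $\int_{x_0}^b\rho_-d^-$ and $\int_0^{x_0}\rho_+d^+$ are at most $I(Y_1,\dots,Y_L;Z|X=x_0)$.*

*Proof.* By reflection it suffices to treat the first integral. Condition on $X=x_0$, and assume that the information is finite. The labels are generated from the observations, independently of $\Xi$. The chain rule gives

$$I(Y_1,\dots,Y_L;Z)\ge I(Y_{\mathcal S};Z\,|\,\mathcal S,Y_{\mathcal S^c})=I(Y_{\mathcal S};Z_{\mathcal S}\,|\,\mathcal S).$$

Fix a nonempty $\mathcal S$. Let $T$ be its smallest observation, and let $V$ consist of $T$ and the index of the agent who holds it. Given $V=(x,i)$, the law of $Z_{\mathcal S}$ is $P^i_{\mathcal S,x}$. Given $T>x$, it is $P_{\mathcal S,x}$. By Lemma 2, $I(V;Z_{\mathcal S})$ is the expected divergence between these two laws.

Once $V$ is known, that agent's signal can be subtracted. What remains is the same problem with one agent fewer and with lower endpoint $T$. Repeating the step, we obtain

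$$I(Y_{\mathcal S};Z_{\mathcal S}\,|\,\mathcal S)=E\sum_{i\in\mathcal S}\mathrm{KL}\big(P^i_{\mathcal S_i,Y_i}\,\|\,P_{\mathcal S_i,Y_i}\big),\qquad\mathcal S_i=\{j\in\mathcal S:Y_j\ge Y_i\}.$$

The event $\{i\in\mathcal S,\ Y_i\in dx\}$ has probability $\rho_-(x)\,dx$ for $x_0<x<b$. Given this event, each other agent lies in $\mathcal S_i$ independently with probability $\int_x^b\rho_-$. That is exactly its probability of lying in $\mathcal S$ when the source equals $x$. The right side is therefore $\int_{x_0}^b\rho_-d^-$. ∎

Thus the information received at a single source value bounds the sensitivity to the lower edge at all larger source values up to $b$.

*Verification of (10).* Let $v$ have compact support in $(0,b)$, and put

$$\Theta_-=E_x[\Psi\,|\,\ell,Z_{\mathcal S}]-E_x[\Psi\,|\,\ell]=k(\ell,Z_{\mathcal S}).$$

Here $k(\ell,z)$ is defined for every $z$ by integrating out the signals of the agents outside $\mathcal S$, and $|k|\le2\tau$. Conditioning on $i\in\mathcal S$ gives $Y_i$ the density $\pi_x^-$ and leaves the other agents unchanged. Hence

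$$\Delta_i^-=E_x\Big[\int k(\ell,\cdot)\,d\big(P^i_{\mathcal S,x}-P_{\mathcal S,x}\big)\,\Big|\,i\in\mathcal S\Big].$$

Proposition 2 and the Cauchy-Schwarz inequality give (10) with $\omega_i^-=\mathbb 1\{i\in\mathcal S\}/{\Pr}_x\{i\in\mathcal S\}$. These weights are bounded on the support of $v$. The upper edge is treated in the same way, and $\sigma_\pm\le\sigma$.

*Proof of Theorem 3(a).* Take $\eta=\frac12$, a fixed nonzero $v$ supported in $[b/4,3b/4]$, and a context with $r\le2R$. Since $f$ is bounded below, each of $[0,b/4]$ and $[3b/4,b]$ contains a point $x_0$ with $I(Y_1,\dots,Y_L;Z|X=x_0)\le CR$. Lemma 3 gives $\int v(d^-+d^+)\le CR$, and (11) becomes

$$1\le C\big(\sqrt{LRD}+D/\tau^2+\tau R\big).$$

Take $\tau=c'/\sqrt{LR}$. Since $R\le L$, we have $\tau R\le c'$. For small enough $c'$ we conclude that $D\ge c/(LR)$. Averaging over contexts proves the claim.

*Lower bound in Corollary 1(ii).* The agents' signals are independent given $X^n$, so their variances add. With energy $P$ per agent and source symbol, the Gaussian entropy bound gives

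$$I(Y_1^n,\dots,Y_L^n;Z|X^n)\le\frac m2\log\Big(1+\frac{nLP}{m}\Big)\le\frac{\kappa n}2\log\Big(1+\frac{LP}\kappa\Big).$$

Theorem 3(a) applies with $R\asymp\log L$.

*Proof of Theorem 3(b).* Now $n=1$, $\Xi=0$, and $b=1$. Given $\ell$, the totals of the different classes are independent. The centered conditional expectations of $\Psi$ given these totals are therefore orthogonal projections onto mutually orthogonal subspaces. By symmetry, all lower classes give the same norm, and so do all upper classes. Bessel's inequality gives

$$K_-\sigma_-^2+K_+\sigma_+^2\le\sigma^2.$$

Also $K_-\ge(1-\eta)g_0/\rho_-$ and $K_+\ge(1-\eta)g_1/\rho_+$. By the Cauchy-Schwarz inequality,

$$g_0\sigma_-\sqrt{d^-}+g_1\sigma_+\sqrt{d^+}\le\sigma\sqrt{\frac{g_0\rho_-d^-+g_1\rho_+d^+}{1-\eta}}.$$

Lemma 3 at $x_0=0$ and $x_0=1$ gives $\int_0^1\rho_\pm d^\pm\le\log|\mathcal G|\le R$. Choose $v\le\sqrt f$ and $\tau=L^{-1/4}R^{-3/4}$. Then (11) yields

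$$\int v\le\sqrt{\frac{2(g_0+g_1)LRD}{1-\eta}}+C\Big(LRD\,(R/L)^{1/2}+\sqrt{LD}+(R/L)^{1/4}\Big).$$

Along any sequence on which $LRD$ is bounded, the last term tends to zero. Letting $\eta\to0$ and $\int v\to\int\sqrt f$ gives the lower bound in (5). Together with Section III-C, this proves Theorem 3(b).

## V. Discussion

For noise with jumps and $1\le R\le L$, adding the agents' signals improves the $1/R^2$ law to $1/(LR)$. On the wideband Gaussian channel no code does better, and for $1\ll R\ll L$ block coding does not even improve the constant. The optimal code there resembles a histogram, with the two edges folded onto one slot. On the modular adder it uses exponential scores, whose totals are smoothed versions of the minimum and the maximum. For symmetric noise, the CEO's estimate is then a smoothed version of the midrange used in [4].

The converse for the adder rests on the fact that a known signal can be subtracted from a sum. Suppose instead that the channel returned the minimum of its inputs. Observations quantized to $L$ levels would then give distortion $O(1/L^2)$ with only $\log L$ nats. A minimum discards the bulk of the observations, whereas a sum retains their contributions, and Lemma 3 measures the cost of retaining them.

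Our main restriction is that Theorem 3(a) covers only layered codes. We do not know whether general block codes can beat $1/(LR)$ on a modular adder, or on a band-limited Gaussian channel at high signal-to-noise ratio. Also open are the adder's constant for $w<1$, and both constants when $R$ is proportional to $L$. Densities that vanish continuously at the edge, such as the cosine and parabolic densities raised in [4], are not covered by Property 1.

## References

[1] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[2] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[3] H. Viswanathan and T. Berger, "The quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[4] A. Vempaty and L. R. Varshney, "The non-regular CEO problem," arXiv:1408.0573, 2014.

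[5] D. Seo and L. R. Varshney, "The CEO problem with $r$th power of difference and logarithmic distortions," arXiv:1812.00903, 2018.

[6] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[7] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[8] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[10] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[11] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[12] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, vol. 61, 2013.

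[13] R. F. Barber and J. C. Duchi, "Privacy and statistical risk: Formalisms and minimax bounds," arXiv:1412.4451, 2014.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[15] B. Efron and I. M. Johnstone, "Fisher's information in terms of the hazard rate," *Ann. Statist.*, vol. 18, 1990.

[16] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[17] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

## Appendix

The first proposition is the standard transportation form of Bernstein's inequality; see [18].

**Proposition 2.** *If $|k|\le M$, then for any laws $P$ and $Q$,*

$$|E_Qk-E_Pk|\le\sqrt{2\,\mathrm{KL}(Q\|P)\,E_Pk^2}+\tfrac M3\,\mathrm{KL}(Q\|P).$$

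*Proof.* For $0<\theta<3/M$,

$$\log E_Pe^{\theta(k-E_Pk)}\le E_P[e^{\theta k}-1-\theta k]\le\frac{\theta^2E_Pk^2}{2(1-\theta M/3)}.$$

Write $1/\theta=M/3+u$. The variational formula for relative entropy gives

$$E_Qk-E_Pk\le\Big(\frac M3+u\Big)\mathrm{KL}(Q\|P)+\frac{E_Pk^2}{2u}.$$

Minimize over $u>0$, and apply the same bound to $-k$. ∎

**Proposition 3.** *Under Property 1, every code for separate links of sum rate at most $R$, where $R\ge1$, has distortion at least $cR^{-2/\nu}$, whatever the number of agents.*

*Proof.* Let $U_i$ be agent $i$'s message. The reduction of Section IV-A and inequality (8) still hold. Fix a context with $r\le2R$.

Fix an agent and a value of its message. Let $q(y)$ be the probability of that value given $Y_i=y$, and let $p$ and $p'$ be its probabilities given $X=x$ and $X=x+h$. Put $\mu=E\sqrt{q(Y)}$ and

$$H=\int|W(y|x+h)-W(y|x)|\,\big(\sqrt{q(y)}-\mu\big)^2dy.$$

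We have $|q-\mu^2|\le2\sqrt q\,|\sqrt q-\mu|+(\sqrt q-\mu)^2$. The Cauchy-Schwarz inequality therefore gives $|p-p'|\le2\sqrt{H(p+p')}+H$. If $H\le p+p'$, it follows that $(\sqrt p-\sqrt{p'})^2\le9H$. Otherwise $(\sqrt p-\sqrt{p'})^2\le p+p'<H$.

Let $P_x$ be the joint law of the messages given $X=x$. It is a product law, and squared Hellinger distance is subadditive over products. Summing over message values and agents, and using Property 1(b) and (8), gives

$$\int_{1/4}^{1/2}\mathrm{TV}(P_x,P_{x+h})^2\,dx\le9C_0h^\nu\sum_i\mathsf v_i\le Ch^\nu R.$$

Take $h=cR^{-1/\nu}$, apply (9), and average over contexts. ∎
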